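# On the best error bound for approximately sparse solutions with totally positive dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times m$ dictionary, let $s_0$ be a sparse solution of $As=x$, and let $\hat s$ be any other solution. Babaie-Zadeh, Jutten and Mohimani bounded $\|\hat s-s_0\|_2$ by a constant, depending on $A$, times one order statistic of $\hat s$. How small can a good choice of $A$ make this constant? We answer this question at the uniqueness threshold for totally positive dictionaries, a class that contains the real Vandermonde, Cauchy and low-pass Fourier dictionaries. For all $m>n\ge2$ we find the exact minimum over this class, and show that, up to the symmetries of the problem, only the Fourier dictionary attains it. For $m=2n$ the minimum is $(3.2099\ldots)^n$ up to polynomial factors. Moving away from the threshold helps little: if $m\ge2n$ and the sparsity is a fixed fraction of $n$, every totally positive dictionary has constant $\exp(\Omega(n/\ln n))$.

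## I. Introduction and problem statement

Let $A=[a_1,\dots,a_m]$ be a real $n\times m$ matrix with $m>n\ge2$. It has the Unique Representation Property (URP) if any $n$ of its columns are independent. In that case $As=x$ has at most one solution with $\|s\|_0\le n/2$.

Babaie-Zadeh, Jutten and Mohimani [1] made this statement quantitative. Let $h(j,s)$ be the $j$th largest magnitude among the entries of $s$. They proved bounds of the form

$$\|\hat s-s_0\|_2\le C\,h(k+1,\hat s)\qquad\text{whenever } A\hat s=As_0,\quad \|s_0\|_0\le p, \tag{1}$$

with $p=k\le n/2$. Their constants are built from singular values of submatrices of $A$, and they gave a $2\times3$ example with equality.

The best constant in (1) depends on $p$ and $k$ only through $\ell=p+k\le n$. It equals

$$C_\ell(A)\triangleq\sup\{\|\delta\|_2:\ A\delta=0,\ h(\ell+1,\delta)\le1\}. \tag{2}$$

Indeed, $\hat s-s_0$ has at most $\ell$ entries of magnitude above $h(k+1,\hat s)$. Conversely, given $\delta$, let $-s_0$ keep its $p$ largest entries and put $\hat s=s_0+\delta$. We call $\ell=n$ the *uniqueness threshold*.

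No refinement of the analysis in [1] can give a constant below $C_\ell(A)$. It remains to ask how much can be gained by changing the dictionary. We study the following class.

**Definition 1.** $A$ is *totally positive* if, after permuting its columns and changing the signs of some of them, all its $n\times n$ minors are nonzero and have the same sign.

No normalization of the columns is assumed. The class contains the classical explicit URP dictionaries: real Vandermonde and Cauchy matrices, sampled Gaussian kernels on a line, and low-pass Fourier matrices. More generally, it contains every dictionary sampled from a continuous curve $a(t)$, $t$ in an interval, on which any $n$ distinct parameters give independent atoms. Such curves are the Chebyshev systems [2].

Theorem 1 gives the exact minimum of $C_n(A)$ over this class, together with the minimizer. Theorem 2 gives an almost exponential lower bound over the same class when $m\ge2n$ and $\ell$ is proportional to $n$.

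Exponential ill-conditioning is known for particular families, including real Vandermonde matrices [3] and Fourier submatrices [4], [5]. The exact exponential rate for contiguous square Fourier submatrices is due to Shah and Urschel [6]. These results use the explicit entries, and leave open whether another Chebyshev system or another sampling does much better. The $\ell^\infty$ analogue of (2) is Roth's height of an analog code [7].

For arbitrary dictionaries, packing arguments give only polynomial lower bounds (see, e.g., [8]). Balan and Wang [9] conjectured that every $n\times(2n-1)$ URP matrix has an exponentially ill-conditioned square submatrix. Shmalo [10] proved this for Gaussian matrices, with rate $4^n$. Theorem 1 implies it for all totally positive matrices, with the best possible rate.

Our main tool is an inequality that compares the minors of any totally positive matrix with the Fourier minors. The closest results known to us concern one particular sum of ratios of minors. Tabachnikov [11] minimized it for $n=2$. Karp [12] characterized the Fourier matrix by its cyclic symmetry, and related it to Rietsch's work on the critical points of that sum. We also use the classical Plücker relations, two-point symmetrization [13], and a determinantal identity familiar from spin chains [14].

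Section II expresses the problem through minors. Section III gives the exact result, and Section IV treats sparsities below the threshold.

## II. A first lower bound

The constant (2) is unchanged by permutations and sign changes of the columns, and by invertible row operations. We therefore assume from now on that all maximal minors of $A$ are positive.

Put $d=m-n$ and place the indices $1,\dots,m$ on a circle. An *arc* is a set of cyclically consecutive indices. For a set $T$ of $n$ indices, let $\Delta_A(T)=\det A_T$, with the columns in increasing order. Let $T[i\to j]$ be $T$ with $i$ replaced by $j$.

For $i\in T$ and $j\notin T$, Cramer's rule gives

$$(A_T^{-1}a_j)_i=(-1)^{\nu}\,\frac{\Delta_A(T[i\to j])}{\Delta_A(T)}, \tag{3}$$

where $\nu$ counts the elements of $T$ strictly between the integers $i$ and $j$. Define

$$\Phi_A(T)\triangleq d+\sum_{i\in T}\Big(\sum_{j\notin T}\frac{\Delta_A(T[i\to j])}{\Delta_A(T)}\Big)^2 .$$

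**Proposition 1.** *With $T$ ranging over sets of size $n$,*

$$\max_{T\text{ an arc}}\Phi_A(T)\le C_n(A)^2\le\max_T\Phi_A(T).$$

*Proof.* A vector is admissible in (2) exactly when, for some $T$, we have $|\delta_j|\le1$ off $T$ and $\delta_T=-\sum_{j\notin T}\delta_jA_T^{-1}a_j$. The triangle inequality gives the upper bound.

If $T$ is an arc, then $T$ or its complement is an interval of integers. In the first case, the sign in (3) is $(-1)^i$ times a function of $j$. In the second, it depends only on $i$. In both cases, one choice of $\delta_j=\pm1$ gives equality in all the triangle inequalities. ∎

## III. A tight lower bound

### A. Definitions and notations

The *Fourier dictionary* $F$ has the rows $(\cos(2\pi\omega j/m))_{j=1}^m$ and $(\sin(2\pi\omega j/m))_{j=1}^m$ for the positive values of $\omega$ among $\frac{n-1}2,\frac{n-3}2,\dots$. If $n$ is odd, it also has the constant row $1/\sqrt2$. Its rows are orthogonal and have equal norms, and its columns have equal norms.

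Write $\rho(i,j)=2|\sin(\pi(i-j)/m)|$. After changing the sign of one row if necessary, the Vandermonde formula gives

$$\Delta_F(T)=c_n\prod_{\{i,j\}\subset T}\rho(i,j),\qquad c_n>0. \tag{4}$$

Thus $F$ is totally positive, and $\Delta_F$ is invariant under the cyclic shifts $T\mapsto T+t$.

Let $I=\{1,\dots,n\}$. For $i\in I$ and $j\notin I$, put

$$b_{ij}\triangleq\frac{\Delta_F(I[i\to j])}{\Delta_F(I)}=\prod_{l\in I\setminus\{i\}}\frac{\rho(j,l)}{\rho(i,l)},
\qquad
K_{n,m}\triangleq\Big(d+\sum_{i\in I}\Big(\sum_{j\notin I}b_{ij}\Big)^2\Big)^{1/2}.$$

Finally, let $\Lambda(\theta)=-\int_0^\theta\ln(2\sin t)\,dt$.

### B. The lower bound

**Theorem 1.** *Let $m>n\ge2$. Every totally positive $n\times m$ dictionary satisfies*

$$C_n(A)\ge K_{n,m}. \tag{5}$$

*Equality holds if and only if $A$ has the same null space as $F$, up to a permutation and sign changes of the coordinates. Moreover,*

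$$\ln K_{n,m}=\frac{2m}{\pi}\Big[\Lambda\Big(\frac{\pi n}{2m}\Big)+\Lambda\Big(\frac{\pi d}{2m}\Big)\Big]+O(\ln m). \tag{6}$$

This also determines, up to polynomial factors, the best values of the two constants used in [1]. The first is $1/\sigma^{(n)}_{\min}(A)$, where $\sigma^{(\ell)}_{\min}(A)=\min_{|T|=\ell}\sigma_{\min}(A_T)$. The second is

$$\bar\gamma'(A)=\max\Big\{\sqrt m,\ \max_{1\le|T|\le n}\sqrt{(m-|T|)\big(1+\sigma_{\max}^2(A_{T^c})/\sigma_{\min}^2(A_T)\big)}\Big\}.$$

**Corollary 1.** *Over totally positive $n\times m$ dictionaries with unit-norm columns,*

$$K_{n,m}\le\inf\bar\gamma'(A)\le\sqrt{2m}\,K_{n,m},
\qquad
m^{-3/2}K_{n,m}\le\inf\frac1{\sigma^{(n)}_{\min}(A)}\le K_{n,m}.$$

*The lower bounds also hold for columns of norm at most one.*

**Remark 1.** We have $\Lambda(\pi/4)=G/2$, where $G$ is Catalan's constant. For $m=2n$ or $m=2n-1$, (6) gives $K_{n,m}=e^{4Gn/\pi+O(\ln n)}$, and $e^{4G/\pi}=3.2099\ldots$. This is the Fourier rate of [6]. The new statement is that no totally positive dictionary improves on it. In particular, the Balan–Wang conjecture holds for this class with every base above $e^{-4G/\pi}=0.3115\ldots$, and with no smaller base.

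**Remark 2.** Every URP dictionary with two rows is totally positive: flip its columns into a half-plane and sort them by angle. For $n=2$, which includes the example of equality in [1], Theorem 1 therefore gives the minimum over all dictionaries.

### C. Proof of the inequality

A single arc may give a poor bound in Proposition 1. The next result shows that the $m$ arcs cannot all do so.

**Proposition 2.** *If all maximal minors of $A$ are positive, then every set $T$ of size $n$ satisfies*

$$\prod_{t=1}^m\frac{\Delta_A(T+t)}{\Delta_A(I+t)}\ge\Big(\frac{\Delta_F(T)}{\Delta_F(I)}\Big)^m. \tag{7}$$

*Proof. Step 1) An identity with positive terms.* Call the maximal arcs contained in $T$ its *runs*, and put $T'=T+1$. The set $T\setminus T'$ consists of the first points of the runs. The set $T'\setminus T$ consists of the points immediately following the runs. These two sets alternate around the circle.

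Fix $i\in T\setminus T'$. The $(i,i)$ entry of the identity matrix $(A_T^{-1}A_{T'})(A_{T'}^{-1}A_T)$ is

$$1=\sum_{j\in T'\setminus T}(A_T^{-1}a_j)_i\,(A_{T'}^{-1}a_i)_j .$$

By (3), the sign of the $j$th term is determined by the parity of the number of points of $T\triangle T'$ strictly between $i$ and $j$. By alternation, this number is even. Hence

$$\Delta_A(T)\Delta_A(T')=\sum_{j\in T'\setminus T}\Delta_A(T[i\to j])\,\Delta_A(T'[j\to i]). \tag{8}$$

*Step 2) Averaging over shifts.* Put

$$\theta_j=\frac{\Delta_F(T[i\to j])\,\Delta_F(T'[j\to i])}{\Delta_F(T)\Delta_F(T')}.$$

These numbers are positive. They sum to one by (8) applied to $F$, and they are unchanged when $T,i,j$ are shifted together.

Let $r(T)=\ln(\Delta_A(T)/\Delta_F(T))$. Divide (8) by $\Delta_F(T)\Delta_F(T')$ and use the concavity of the logarithm:

$$r(T)+r(T')\ge\sum_j\theta_j\big(r(T[i\to j])+r(T'[j\to i])\big).$$

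The average $\bar r(T)=\frac1m\sum_tr(T+t)$ satisfies $\bar r(T')=\bar r(T)$. Consequently,

$$2\bar r(T)\ge\sum_j\theta_j\big(\bar r(T[i\to j])+\bar r(T'[j\to i])\big). \tag{9}$$

*Step 3) A minimum principle.* Among the minimizers of $\bar r$, choose a set $T$ whose longest run is as long as possible. By (9), $T[i\to j]$ is also a minimizer for all $i\in T\setminus T'$ and $j\in T'\setminus T$.

Suppose that $T$ has at least two runs. Let $j$ follow a longest run, and let $i$ begin a different run. Then $T[i\to j]$ has a longer run, a contradiction.

Thus $\bar r$ attains its minimum at an arc, and hence at $I$. The inequality $\bar r(T)\ge\bar r(I)$ is (7). ∎

*Proof of (5).* For $i\in I$ and $j\notin I$, let $\beta_{ij}^t=\Delta_A(I[i\to j]+t)/\Delta_A(I+t)$. By (7), the geometric mean of $\beta^t_{ij}$ over $t$ is at least $b_{ij}$. Proposition 1 and the arithmetic–geometric mean inequality give

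$$C_n(A)^2\ge\frac1m\sum_t\Phi_A(I+t)
=d+\sum_{i,j,j'}\frac1m\sum_t\beta^t_{ij}\beta^t_{ij'}
\ge d+\sum_{i,j,j'}b_{ij}b_{ij'}=K_{n,m}^2 .$$

If equality holds, the terms with $j=j'$ force $\beta^t_{ij}=b_{ij}$ for all $t,i,j$. Then (3) gives $A_I^{-1}A=F_I^{-1}F$, so the null spaces coincide. ∎

### D. Equality in Theorem 1

It remains to show that no support is worse for $F$ than an arc. The proof is in Appendix A.

**Lemma 1.** *$\Phi_F(T)\le\Phi_F(I)=K_{n,m}^2$ for every set $T$ of size $n$.*

Together with Proposition 1, this gives $C_n(F)=K_{n,m}$.

*Proof of (6).* Let $b_*=\max b_{ij}$. Since $b_{1,n+1}=1$, we have

$$b_*\le K_{n,m}\le m^{3/2}b_*. \tag{10}$$

Put $V(y)=\sum_{l\in I\setminus\{y\}}\ln\rho(y,l)$. Then $\ln b_{ij}=V(j)-V(i)+O(\ln m)$.

Compare this sum with an integral on the intervals where $\ln|2\sin t|$ is monotone. Up to $O(\ln m)$, $V(y)$ equals $m/\pi$ times the integral of $\ln|2\sin t|$ over an interval of length $\pi n/m$.

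This integral is smallest when the interval is centered at $0$, where it equals $-2\Lambda(\pi n/2m)$. It is largest when the interval is centered at $\pi/2$. There it equals $2\Lambda(\pi d/2m)$, because the integral over a period vanishes. Taking $i$ in the middle of $I$ and $j$ in the middle of its complement attains both extremes of $V$ up to $O(\ln m)$. This completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* The bound $C_n(A)\le\bar\gamma'(A)$ is [1, Proposition 2], and gives the first lower bound. By (7), some $A_T^{-1}a_j$ has an entry of magnitude at least $b_*$. Since $\|a_j\|_2\le1$, the second lower bound follows from (10).

For the upper bounds, scale $F$ to have orthonormal rows. For $|T|=n$ put $B=F_T^{-1}F_{T^c}$. Then $F_T^{-1}F_T^{-\top}=\mathrm{Id}+BB^\top$, so

$$\sigma_{\min}(F_T)^{-2}\le1+\|B\|_F^2\le\Phi_F(T)\le K_{n,m}^2 .$$

Removing columns from $T$ cannot decrease $\sigma_{\min}(F_T)$, and $\sigma_{\max}(F_{T^c})\le1$. Hence $\bar\gamma'(F)\le\sqrt{2m}\,K_{n,m}$. Rescaling to unit columns leaves $\bar\gamma'$ unchanged and increases $\sigma^{(n)}_{\min}$. ∎

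## IV. Below the uniqueness threshold

### A. The lower bound

**Theorem 2.** *For every $u\in(0,1]$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $m\ge2n$ and $un\le\ell\le n$, then every totally positive $n\times m$ dictionary satisfies*

$$C_\ell(A)\ge\exp(cn/\ln n).$$

**Remark 1.** For $m=2n$ we have $C_\ell(F)\le C_n(F)=e^{O(n)}$. Thus the exponent is optimal up to the factor $\ln n$.

**Remark 2.** Let $m=2n$ and $\ell=\lceil un\rceil$ with $u<1$ fixed. A Gaussian dictionary has $C_\ell=O(\sqrt n)$ with high probability, by [1, Proposition 2] and the singular value bounds of [15]. It is therefore far better than every totally positive dictionary. At $\ell=n$ the order reverses, since the Gaussian rate $4^n$ of [10] exceeds the Fourier rate.

### B. Proof

Suppose that $AA^\top=\mathrm{Id}$, and let $P=A^\top A$. Give each pair of distinct indices $\{i,j\}$ the *weight* $P_{ij}^2$. Let $\operatorname{cut}(Y)$ be the total weight of the pairs with exactly one point in $Y$. Since $P^2=P$,

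$$\operatorname{cut}(Y)=\sum_{v=1}^n\mu_v(1-\mu_v), \tag{11}$$

where $\mu_v\in[0,1]$ are the eigenvalues of $A_YA_Y^\top$.

**Lemma 2.** *Let $A$ have orthonormal rows and positive maximal minors. If $i<j$ and $Y=\{i+1,\dots,j-1\}$, then*

$$|P_{ij}|\le\exp\big(\tfrac12-2\operatorname{cut}(Y)\big).$$

*Proof.* Let $D$ be diagonal. Apply the Cauchy–Binet formula to the coefficient of $t$ in $\det(ADA^\top+ta_ja_i^\top)$. This gives

$$a_i^\top\operatorname{adj}(ADA^\top)a_j=\sum_{|S|=n-1}\Big(\prod_{l\in S}D_{ll}\Big)\det[A_S,a_i]\det[A_S,a_j].$$

For $D=\mathrm{Id}$ the left side is $P_{ij}$. Each nonzero product of determinants has sign $(-1)^{|S\cap Y|}$. Taking $D_{ll}=-1$ on $Y$ and $1$ elsewhere therefore replaces every term by its absolute value. Since the columns have norm at most one,

$$|P_{ij}|\le\|\operatorname{adj}(\mathrm{Id}-2A_YA_Y^\top)\|_2=\max_w\prod_{v\ne w}|1-2\mu_v|.$$

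Now use $|1-2\mu|\le e^{-2\mu(1-\mu)}$, the bound $2\mu_w(1-\mu_w)\le\frac12$, and (11). ∎

So a chord of the circle that has appreciable weight is crossed by little weight. Appendix B deduces the following.

**Lemma 3.** *Let $A$ be as in Lemma 2 and let $16\le b\le m$. The indices can be partitioned into parts of size at most $b$ so that the total weight between different parts is at most $17(m/b)\ln m$.*

Total positivity survives every positive rescaling of the columns. We apply Lemma 3 along a random sequence of such rescalings.

*Proof of Theorem 2.* Deleting columns cannot increase $C_\ell$, so assume $m=2n$. Normalize the rows so that $AA^\top=\mathrm{Id}$, and put $\sigma=\sigma^{(\ell)}_{\min}(A)$.

Let $y$ be an $\ell$-sparse unit vector with $\|Ay\|_2=\sigma$. The null vector $y-A^\top Ay$ has norm $\sqrt{1-\sigma^2}$, and its entries off the support of $y$ have magnitude at most $\sigma$. Hence $C_\ell(A)\ge\sqrt{\sigma^{-2}-1}$. It suffices to prove that $\ln(1/\sigma)=\Omega(n/\ln n)$.

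*Step 1) A potential.* For $\phi\in\mathbb R^m$, write $e^\phi=\operatorname{diag}(e^{\phi_i})$ and $p_i=\|a_i\|_2^2$. Define

$$f(\phi)=\ln\det(Ae^\phi A^\top),\qquad H(\phi)=f(\phi)-\sum_ip_i\phi_i .$$

By Cauchy–Binet, $f$ is convex. Also $f(0)=0$ and $\nabla f(0)=(p_i)$. Thus $H\ge0$.

*Step 2) The potential grows slowly.* Fix a part size $b$, to be chosen in Step 4. Start from $\phi=0$ and repeat the following step $N$ times. Apply Lemma 3 to

$$A^\phi=(Ae^\phi A^\top)^{-1/2}Ae^{\phi/2}.$$

Select each part independently with probability $1/2$, and add $1$ to $\phi$ on the union $Y$ of the selected parts.

Let $\mu_v$ be the eigenvalues in (11) for $A^\phi$. One step increases $f$ by

$$\sum_v\ln(1+(e-1)\mu_v)\le\sum_v\mu_v+\operatorname{cut}(Y).$$

This inequality follows by applying $e^t\le1+t+t^2$, $|t|\le1$, to a centered Bernoulli variable. The conditional means of $\sum_v\mu_v$ and of $\sum_{i\in Y}p_i$ both equal $n/2$. Therefore the final $\phi$ satisfies

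$$\mathbb E H(\phi)\le17N(m/b)\ln m. \tag{12}$$

*Step 3) Good conditioning makes the potential large.* Fix $\theta\in\mathbb R$, and suppose that $W=\{i:\phi_i>\theta\}$ has at most $\ell$ elements. Let $\psi_i=\min(\phi_i,\theta)$. Since $Ae^\psi A^\top\preceq e^\theta\,\mathrm{Id}$,

$$Q\triangleq e^\theta A_W^\top(Ae^\psi A^\top)^{-1}A_W\succeq\sigma^2\,\mathrm{Id}.$$

With $M=\operatorname{diag}(e^{\phi_i-\theta}-1)_{i\in W}$, it follows that

$$f(\phi)-f(\psi)=\ln\det(\mathrm{Id}+M^{1/2}QM^{1/2})\ge\ln\det(\mathrm{Id}+\sigma^2M)\ge\sum_{i\in W}(\phi_i-\theta+2\ln\sigma).$$

Using $H(\psi)\ge0$, we obtain

$$H(\phi)\ge\sum_{i\in W}(1-p_i)(\phi_i-\theta)-2n\ln(1/\sigma). \tag{13}$$

*Step 4) The coordinates of $\phi$ spread out.* Given the past, each coordinate receives a fair coin at each step. Hence each final $\phi_i$ is $\mathrm{Bin}(N,\frac12)$. Moreover, for any functions $g_i$,

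$$\operatorname{Var}\sum_ig_i(\phi_i)\le b\sum_i\operatorname{Var}g_i(\phi_i). \tag{14}$$

To see this, expand each $g_i(\phi_i)$ into its Doob martingale differences. Given the past, the next difference for $i$ depends only on the coin of the part containing $i$. Differences in distinct parts are thus conditionally independent. Applying Cauchy–Schwarz within each part and summing over the steps gives (14).

Let $Z$ be standard normal. Choose $z$ with $\mathbb P\{Z>z\}=u/8$, and put

$$q=\mathbb P\{Z>z+1\},\qquad b=\lfloor q^2n/64\rfloor,\qquad\theta=(N+z\sqrt N)/2.$$

Since $\sum p_i=n$, at least $2n/3$ indices have $p_i\le3/4$. Let $R$ count those among them with $\phi_i>\theta+\sqrt N/2$.

For $N$ large in terms of $u$, the central limit theorem gives $\mathbb E|W|\le un/2$ and $\mathbb ER\ge qn/2$. By (14), both counts have variance at most $bn$. Chebyshev's inequality shows that, with probability at least $1/2$, both $|W|\le un$ and $R\ge qn/4$ hold.

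*Step 5) Comparison.* On this event, (13) gives $H(\phi)\ge qn\sqrt N/32-2n\ln(1/\sigma)$. Since $H\ge0$ everywhere, (12) yields

$$\frac{qn\sqrt N}{32}-2n\ln(1/\sigma)\le B_uN\ln n,$$

where $B_u$ depends only on $u$. Choose $N=\lfloor qn/(64B_u\ln n)\rfloor^2$, which tends to infinity with $n$. Then $\ln(1/\sigma)\ge q\sqrt N/128=\Omega(n/\ln n)$. ∎

## V. Conclusion

For totally positive dictionaries at the uniqueness threshold, the constant in the error bound of [1] can be reduced to $K_{n,m}$ and no further. The optimal dictionary is essentially unique. For $m\ge2n$, the constant remains almost exponential at every sparsity proportional to $n$, so a useful bound in that range requires leaving this class.

Both lower bounds depend on the signs of the minors. We have not proved them for arbitrary URP dictionaries, and we do not know whether the factor $\ln n$ in Theorem 2 can be removed.

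## VI. Appendix

### A. Proof of Lemma 1

Let $E=T^c$. The product $\prod_{l\ne y}\rho(y,l)$ does not depend on $y$. Hence (4) gives, for $i\notin E$ and $j\in E$,

$$\frac{\Delta_F(T[i\to j])}{\Delta_F(T)}=L(i,j)\triangleq\prod_{l\in E\setminus\{j\}}\frac{\rho(i,l)}{\rho(j,l)}.$$

Put $\lambda_E(i)=\sum_{j\in E}L(i,j)$. We must show that an arc maximizes $\sum_{i\notin E}\lambda_E(i)^2$.

*Step 1) Symmetrization.* Take a reflection $l\mapsto\bar l$ of the circle that preserves the indices. Let $\epsilon_l=\pm1$ indicate the side of the axis containing $l$, with $\epsilon_l=0$ on the axis. Let $R=\{l\in E:\bar l\notin E\}$. Form $E^*$ by moving each point of $R$ to the positive member of its orbit $\{l,\bar l\}$.

It suffices to prove that this operation does not decrease the sum. Indeed, the indices have distinct circular distances from the point $1/4$. Suppose that $E$ is not the arc of the $d$ nearest indices. Then some $i\notin E$ is nearer than some $j\in E$. Use the reflection exchanging them, with $1/4$ on the positive side. The total distance of $E$ from $1/4$ strictly decreases, so finitely many operations reach that arc.

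*Step 2) A formula for $L$.* For points in different orbits, write

$$\rho(i,l)=\sqrt{\rho(i,l)\rho(i,\bar l)}\;e^{-\epsilon_i\epsilon_lJ_{il}}.$$

The square root and $J_{il}\ge0$ depend only on the two orbits. We set $J_{il}=0$ if either point lies on the axis.

For points off the axis, let $\alpha_i\in(0,\pi)$ be the angle from a fixed end of the axis, and put $\xi_i=\ln\tan(\alpha_i/2)$. Then

$$\tanh J_{il}=\frac{\sin\frac{\alpha_i+\alpha_l}2-\big|\sin\frac{\alpha_i-\alpha_l}2\big|}{\sin\frac{\alpha_i+\alpha_l}2+\big|\sin\frac{\alpha_i-\alpha_l}2\big|}=e^{-|\xi_i-\xi_l|}.$$

For three distinct orbits off the axis, it follows that

$$\tanh J_{il}\ge\tanh J_{ij}\,\tanh J_{jl}. \tag{15}$$

For $j\ne\bar i$, let $U=\sum_l\epsilon_lJ_{il}$ and $V=\sum_l\epsilon_lJ_{jl}$, where $l$ ranges over $R\setminus\{j,\bar i\}$. Collecting factors gives

$$L(i,j)=c\,\exp\big(-\epsilon_iU+\epsilon_jV+\eta\,\epsilon_i\epsilon_jJ_{ij}\big),\qquad\eta=\mathbf 1_{\bar j\in E}-\mathbf 1_{\bar i\in E}. \tag{16}$$

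The last term comes from the factors $l=\bar j$ and $l=\bar i$. The number $c>0$ depends on $i,j$ only through their orbits, and is the same for $E$ and $E^*$. For $j=\bar i$, we have simply $L(i,j)=e^{-2\epsilon_iU}$.

*Step 3) Orbits with exactly one point $i$ outside $E$.* Let $i^*$ be the point of this orbit outside $E^*$, so that $\epsilon_{i^*}\le0$. Group the terms of $\lambda_E(i)$ by the orbit of $j$.

If that orbit has one point in $E$, then $\eta=-1$ or $J_{ij}=0$. Every term of the exponent in (16) then takes its largest possible value after symmetrization. The same holds for $j=\bar i$.

If the orbit has two points in $E$, then $\eta J_{ij}=0$. Its contribution is $2ce^{-\epsilon_iU}\cosh V$, which also cannot decrease. Hence $\lambda_{E^*}(i^*)\ge\lambda_E(i)$.

*Step 4) Orbits with two points $i,\bar i$ outside $E$.* Label them so that $\epsilon_i=-1$. We claim that

$$\lambda_{E^*}(i)\ge\max\{\lambda_E(i),\lambda_E(\bar i)\},\qquad
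\lambda_{E^*}(i)+\lambda_{E^*}(\bar i)\ge\lambda_E(i)+\lambda_E(\bar i). \tag{17}$$

These inequalities imply that the sum of the two squares does not decrease. It suffices to check both of them for the contribution of each orbit of $j$.

An orbit with one point in $E$ contributes $ce^{U+\epsilon_jV}$ at $i$ and $ce^{-U+\epsilon_jV}$ at $\bar i$. Both inequalities are then immediate.

An orbit with two points in $E$ contributes $2c\,g(U,V)$ at $i$ and $2c\,g(-U,-V)$ at $\bar i$, where

$$g(U,V)=e^U\cosh(V-J_{ij}).$$

Write $U=U_1-U_2$ and $V=V_1-V_2$, separating the points of $R$ on the positive and negative sides. Symmetrization replaces these differences by sums. Put $u_r=\tanh U_r$, $v_r=\tanh V_r$ and $\kappa=\tanh J_{ij}$. Then

$$u_r\ge\kappa v_r,\qquad v_r\ge\kappa u_r\qquad(r=1,2). \tag{18}$$

For a single summand, this is (15). It extends to sums by the addition formula for $\tanh$: if $u\ge\kappa v$ and $u'\ge\kappa v'$, with all numbers in $[0,1]$, then

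$$\frac{u+u'}{1+uu'}\ge\frac{\kappa(v+v')}{1+\kappa^2vv'}\ge\kappa\,\frac{v+v'}{1+vv'} .$$

For $\tau_1,\tau_2=\pm1$, the value $g(\tau_1U_1+\tau_2U_2,\ \tau_1V_1+\tau_2V_2)$ is a fixed positive multiple of

$$\Gamma(\tau_1,\tau_2)=(1+\tau_1u_1)(1+\tau_2u_2)\big(1+\tau_1\tau_2v_1v_2-\kappa\tau_1v_1-\kappa\tau_2v_2\big).$$

Expand this using $\tau_r^2=1$. The coefficients of $\tau_1$ and $\tau_1\tau_2$ are, respectively,

$$(u_1-\kappa v_1)+u_2v_2(v_1-\kappa u_1),\qquad u_1(u_2-\kappa v_2)+v_1(v_2-\kappa u_2).$$

The coefficient of $\tau_2$ is symmetric to that of $\tau_1$. All three are nonnegative by (18). Therefore $\Gamma(1,1)$ is the largest of the four values, and

$$\Gamma(1,1)+\Gamma(-1,-1)\ge\Gamma(1,-1)+\Gamma(-1,1).$$

This proves (17), and with it the lemma. ∎

### B. Proof of Lemma 3

Call $\{i,j\}$ an *edge* if $|P_{ij}|\ge1/m$. The other pairs have total weight at most $1$. Draw the edges as chords of the circle, and say that two chords *meet* if they cross or share an endpoint.

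By Lemma 2, the pairs crossing a given edge weigh at most $\frac12\ln m+\frac14$. The pairs at any one point $i$ weigh $P_{ii}(1-P_{ii})\le\frac14$. Thus the edges meeting a given edge weigh at most $\ln m$ in total.

We claim that any set $Y$ of $N\ge16$ indices splits into two parts, each of size at least $N/8$, joined by edges of total weight at most $2\ln m$. Space the points of $Y$ evenly on a circle of length $N$, keeping their order. Consider only the edges inside $Y$, and associate with each one its shorter closed arc.

**Case 1** (some edge has an arc of length at least $N/8$). Take the points of this arc as one part. Both parts have at least $N/8$ points, and every edge between them meets the chosen edge.

**Case 2** (all these arcs are shorter than $N/8$). Choose $y_1,y_2\in Y$ at distance $\lfloor N/2\rfloor$. For $r=1,2$, let $Z_r$ be maximal under inclusion among the edge arcs containing $y_r$. If there is no such arc, let $Z_r=\{y_r\}$. Cut the circle in the gap immediately after each $Z_r$. Both resulting parts have at least $N/8$ points.

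An edge between the parts has an arc covering one of the two gaps, say the gap after $Z_r$. This is impossible when $Z_r$ is a singleton. Otherwise, by maximality, that arc cannot contain $Z_r$. The edge therefore has one endpoint in $Z_r$ and the other outside, so it meets the edge defining $Z_r$. This proves the claim.

Split repeatedly until all parts have size at most $b$. Every final part has at least $b/8$ points, so there are at most $8m/b$ splits. The total weight between parts is at most $1+16(m/b)\ln m\le17(m/b)\ln m$. ∎
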